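# Human-Assisted Agents under Persistent Confounding: A Sharp Threshold for the Counterfactual Markov Property

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A human-assisted (HA) agent sees the action a human intends to take before it chooses its own. Zhang and Bareinboim proved that the observed state and the human's suggestion together form a Markov state, provided that the unobserved confounder is redrawn independently in every round. In this paper, we allow the confounder to persist over time and to respond to treatment. Let $\rho$ be its $L^2$ contraction coefficient, which is its maximal correlation in the stationary exogenous case. Let $N$ bound the number of suggestion and next-state pairs that can occur in a round. We show that if $\rho^2N<1$, then the last $k$ rounds form a Markov state up to an error exponentially small in $k$. The bound is uniform over policies, time and latent spaces, and it gives the original theorem at $\rho=0$. The threshold is sharp: whenever $N$ is the order of a Hadamard matrix, some model with $\rho^2N=1$ has error at least $1/4$ for every $k$. The same threshold governs learning from trials with chosen starting states. For fixed branching and action set, polynomially many trials suffice below it, while at the threshold every algorithm needs exponentially many in the effective horizon.

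**CCS Concepts:** Computing methodologies → Causal reasoning and diagnostics

**Keywords:** Causal Inference; Reinforcement Learning; Unobserved Confounders; Filter Stability

## 1. INTRODUCTION

We consider an automated agent that works with a human who perceives things the agent cannot. A physician, for instance, may propose a treatment after noticing a patient's mood, which appears in no record. The proposal is evidence about the mood, and the agent can use it even when it goes on to prescribe something else. Moods, however, carry over from one visit to the next, so older proposals are evidence too. How persistent can the hidden factors be before the agent must give up the tools of Markov decision processes (MDPs)?

Acting on a human's intended action was proposed for bandits in [2]. Zhang and Bareinboim [21] extended the idea to MDPs with unobserved confounders (MDPUCs). Their main result [21, Thm. 2] says that the current state and suggestion summarize the history, so that the HA agent faces an ordinary MDP; see also [22, 3]. It requires confounders that are independent across rounds. For a graphical account of why exact Markov marginals call for memoryless confounding, see [5]. Beyond this setting, [20, 12] study the identification and learning of sequential policies that use human suggestions.

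A persistent confounder makes the problem a partially observable MDP (POMDP). There, a window of recent observations is nearly sufficient if the Bayes filter forgets its prior [10]. Exponential forgetting under control is known in several cases. McDonald and Yüksel [13] assume $(1-\delta_T)(2-\delta_O)<1$, where $\delta_T,\delta_O$ are the Dobrushin coefficients of the transition and observation kernels. Jordan and Kamgarpour [8] assume that both kernels are bounded below. Golowich, Moitra and Rohatgi [6] assume that the observation law separates beliefs. All three assumptions fail when a physician gives deterministic binary advice about a Gaussian autoregressive mood. So does the nondegeneracy assumption of the qualitative theory in [19]. Some condition is needed, since ergodicity of the hidden chain does not imply forgetting [9].

We give a condition that weighs the persistence $\rho$ of the confounder against the amount $N$ that one round can reveal about it. It neither implies nor is implied by the conditions above. Our contributions are the following.

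1. We construct models with $\rho^2N=1$ in which no window is even approximately a Markov state (Thm. 1).
2. We prove that for $\rho^2N<1$ the error of a window of length $k$ decays exponentially, with constants that do not depend on the latent space (Thm. 2). The case $\rho=0$, $k=0$ is [21, Thm. 2].
3. We deduce that below the threshold an MDP on windows of logarithmic length gives a near-optimal HA policy, and that short randomized trials suffice to learn it (Cor. 2, Thm. 3).
4. We show that at the threshold every learner needs exponentially many trials, whether or not it uses windows (Thm. 4).

Several ideas in the proofs have earlier sources. Measuring forgetting by the area spanned by two unnormalized filters is the exterior-product method used by Atar and Zeitouni [1]. Combining the merging of predictions [4] with detectability follows van Handel [18]. Our examples build on hidden-permutation examples of Kaijser's type [9], on parities encoded in hidden Markov models [14], and on the POMDP lock of [11]. What we add is a dimension-free contraction of area throughout the range $\rho^2N<1$, together with constructions that meet its boundary.

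## 2. PRELIMINARIES AND NOTATIONS

We use structural causal models [16] and write time as a subscript. The sets of states $S$, actions $X$ and rewards $Y\subset[0,1]$ are finite. The confounder takes values in an arbitrary standard Borel probability space $(\Omega,\mu)$. Densities and integrals are taken with respect to $\mu$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $\mathrm{TV}\in[0,1]$ for total variation distance.

**Definition 1.** *(Persistent MDPUC).* The system starts from a given state $S_1$, with $U_1\sim\mu$. In round $t$ the human suggests $X'_t$, the agent then chooses $X_t$, and
$$X'_t\leftarrow f_X(S_t,U_t,\xi_t),\qquad (Y_t,S_{t+1},U_{t+1})\leftarrow f(S_t,X_t,U_t,\xi_t).$$
The noises $\xi_t$ are i.i.d. and independent of $U_1$. Neither $U_t$ nor $\xi_t$ is observed.

Thus $X'_t$ is the natural value of the $t$-th action under the earlier interventions. The MDPUC of [21] is the case in which $U_{t+1}$ is a fresh draw from $\mu$.

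The *record* of round $t$ is $E_t=(S_t,X'_t,X_t,S_{t+1})$. A policy $\pi$ draws $X_t$ given the history
$$\mathcal H_t=(E_1,\dots,E_{t-1},S_t,X'_t).$$
As in [21], rewards enter the history only if they are made part of the state. The value of $\pi$ is $V^\pi(s)=\mathbb E\sum_{t\ge1}\gamma^{t-1}Y_t$, where $S_1=s$ and $\gamma\in[0,1)$. We put $V^*=\sup_\pi V^\pi$.

For a record $e=(s,x',x,s')$, let $D_e(u)$ be the probability that the structural functions, given $s,x,u$, produce the suggestion $x'$ and the next state $s'$. Fix a version of the law of $U_{t+1}$ given $U_t=u$ and $E_t=e$. We assume that this kernel takes densities to densities, and write $K_e$ for the resulting positive, integral-preserving operator on $L^1(\mu)$.

**Definition 2.** *(Persistence and leakage).* The model has *parameters* $(\rho,\beta,N)$ if, for every record $e$ and state $s$,
$$\|K_eg\|\le\rho\|g\|\ \text{ whenever } g\in L^2,\ \textstyle\int g=0,\qquad \|K_e1\|\le\beta, \tag{1}$$
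$$\sum_{x'}\max_x\sum_{s'}\|D_{(s,x',x,s')}\|_\infty\le N. \tag{2}$$
We write $\theta=\rho\sqrt N$.

Always $\beta\ge1$, and $\beta=1$ forces $K_e1=1$. If $(U_t)$ is a stationary Markov chain driven by its own noise, we can take $\beta=1$ and let $\rho$ be the maximal correlation of $U_t$ and $U_{t+1}$.

The logarithm of the left side of Eqn. 2 is a maximal leakage in the sense of [7]. Replacing each nonzero $\|D_e\|_\infty$ there by 1 and maximizing over $s$ gives the *branching number* $d\le|S||X|$. One can always take $N=d$.

The *outcome* of round $t$ is $R_t=(Y_t,S_{t+1},X'_{t+1})$. Let $Q(\cdot\mid h,x)$ be its law given $\mathcal H_t=h$ and $X_t=x$, in the system started from the first state of $h$. This law does not depend on the policy. For impossible $h$ it is chosen arbitrarily. The *window* of order $k$ is
$$W_t=(E_{t-k},\dots,E_{t-1},S_t,X'_t),$$
with $W_t=\mathcal H_t$ if $t\le k+1$. A window has the form of a history, so $Q(\cdot\mid W_t,X_t)$ predicts the outcome as if the system had started at the beginning of the window.

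**Definition 3.** *(Markov defect).* The defect of order $k$ is
$$\Delta_k=\sup_{S_1,\pi,t}\ \mathbb E\,\mathrm{TV}\big(Q(\cdot\mid\mathcal H_t,X_t),\,Q(\cdot\mid W_t,X_t)\big).$$

## 3. A MOTIVATING EXAMPLE

One might expect a weakly correlated confounder to be forgotten quickly. In the following model, the physician's first suggestion stays relevant forever, although the correlation can be arbitrarily small.

Let $H$ be a Hadamard matrix of order $N\ge2$, so its entries are $\pm1$ and $HH^\top=N\,\mathrm{Id}$. Index its rows and columns by *symbols* in $\{\pm1\}\times\{1,\dots,N/2\}$. The confounder $U_t=(O_t,Z_t)$ consists of a symbol $O_t=(I_t,B_t)$ and a sign $Z_t$, and $\mu$ is uniform. The symbols are i.i.d., and
$$Z_{t+1}=Z_t\,H(O_t,O_{t+1})\,\eta_t, \tag{3}$$
where the $\eta_t$ are independent signs of mean $\theta\in[0,1]$.

The states are $\{\circ,1,\dots,N/2\}$, the actions are $\pm1$, and $S_{t+1}=B_t$. In the admission state $\circ$, the suggestion is $Z_t$ and the reward is 0. In every other state, the suggestion is $I_t$ and
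$$2Y_t-1=Z_t\,H\big((X_t,S_t),O_t\big).$$

**Theorem 1.** *This model has parameters $(\theta/\sqrt N,1,N)$, and $\Delta_k\ge\theta^{k+1}/4$ for every $k\ge0$. In particular, at $\rho^2N=1$ the defect is at least $1/4$ at every order.*

**Proof.** Each state admits $N$ pairs $(x',s')$, which gives Eqn. 2. The operator of the chain maps $g_0(o)+zg_1(o)$ to
$$(o',z')\mapsto \frac1N\sum_o g_0(o)+\frac{\theta z'}{N}\sum_oH(o,o')g_1(o).$$
The two summands of the input are orthogonal in $L^2$, and $H/\sqrt N$ is an orthogonal matrix. This gives Eqn. 1.

Start from $\circ$, play $X_1=X_2=1$, and play $X_i=X'_{i-1}$ for $i\ge3$. Put $\tilde O_1=(1,B_1)$ and $\tilde O_i=O_i$ for $i\ge2$. Then $(X_i,S_i)=\tilde O_{i-1}$ for all $i\ge2$.

Let $t=k+2$ and $F=(B_1,O_2,\dots,O_{t-1},I_t)$. The history carries the same information as $(Z_1,F)$, whereas $(W_t,X_t)$ is a function of $F$ alone. Moreover,
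$$2Y_t-1=Z_1\Xi,\qquad \Xi=H(\tilde O_{t-1},O_t)\prod_{i=1}^{t-1}\eta_iH(O_i,O_{i+1}),$$
and $Z_1$ is independent of $(\Xi,F)$. With $G=\mathbb E[\Xi\mid F]$, the history assigns probability $(1+Z_1G)/2$ to $Y_t=1$. The window assigns some probability $(1+c(F))/2$. Averaging over $Z_1$ gives
$$\Delta_k\ge\tfrac12\mathbb E|Z_1G-c(F)|\ge\tfrac12\mathbb E|G|.$$
The sign $\Gamma=\prod_{i=1}^{t-2}H(\tilde O_i,\tilde O_{i+1})$ is a function of $F$, so
$$\mathbb E|G|\ge\mathbb E[\Xi\Gamma]=\theta^{t-1}\,\mathbb E\big[H(O_1,O_2)H(\tilde O_1,O_2)\big]=\theta^{k+1}/2. \tag{4}$$
The last equality holds because $O_1=\tilde O_1$ with probability $1/2$, and otherwise the two rows are orthogonal. □

Hadamard matrices exist in every order $2^j$, and in order $q+1$ for every prime $q\equiv3\pmod 4$ [15]. By the prime number theorem for progressions, the largest Hadamard order not exceeding $N$ is $(1-o(1))N$. For general $N$, the failure therefore occurs by $\rho=(1+o(1))/\sqrt N$. We show next that it never occurs below $1/\sqrt N$.

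## 4. HUMAN-ASSISTED AGENT AS A FINITE-WINDOW MDP

**Theorem 2.** *(Markovianity under persistent confounding). Consider a persistent MDPUC with parameters $(\rho,\beta,N)$ and $\theta=\rho\sqrt N<1$. Put*
$$\Lambda=\frac{\beta}{1-\theta},\qquad k_0=\big\lceil256\Lambda^4\big\rceil\Big\lceil\frac{\ln(32\Lambda^2)}{1-\theta}\Big\rceil.$$
*Then, for every $k\ge0$,*
$$\Delta_k\le4\Lambda^2e^{-k/(3k_0)}. \tag{5}$$
*If $\beta=1$, then also*
$$\Delta_k\le2\Lambda\,(\theta^2+\theta^4)^{(k+1)/6}. \tag{6}$$

The proof uses three lemmas about unnormalized posteriors. The first controls their norms, the second shows that any two of them become nearly proportional, and the third converts this into total variation.

A *run* is a starting state together with a policy. A *path* $v=(e_1,\dots,e_j)$ is a sequence of consecutive records beginning at the starting state. Let $\pi(v)$ be the product of the probabilities that the policy gives to the actions in $v$, and define
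$$M_v=\pi(v)\,K_{e_j}D_{e_j}\cdots K_{e_1}D_{e_1},$$
where $D_e$ acts by multiplication. The continuation of a run after $v$ is again a run. Writing $M^v_w$ for its operators, we have $M_{vw}=M^v_wM_v$.

If $U_1$ has density $p$, then $M_vp$ is the density of the measure $P(E_1\cdots E_j=v,\ U_{j+1}\in\cdot)$. With $\ell_v(u)=P(v\mid U_1=u)$, it follows that
$$\int M_vg=\int g\,\ell_v,\qquad \sum_e\ell_{ve}=\ell_v,\qquad\sum_{|v|=j}\ell_v=1. \tag{7}$$

Given a path, let $\pi_e$ be the policy's probability for the action in a next record $e$. Then $\sum_e\pi_eD_e=1$, and $\sum_e\pi_e\|D_e\|_\infty\le N$ by Eqn. 2. Cauchy–Schwarz gives
$$\sum_e\pi_e\|D_eg\|\le\sum_e\big(\pi_e\|D_e\|_\infty\big)^{1/2}\Big(\pi_e\int D_e|g|^2\Big)^{1/2}\le\sqrt N\,\|g\|. \tag{8}$$
Eqns. 1, 7 and 8 also hold for complex-valued $g$.

**Lemma 1.** *For every run, every complex $g\in L^2$ and every $L\ge0$,*
$$\sum_{|v|=L}\|M_vg\|\le\theta^L\|g\|+\Lambda(1-\theta^L)\sum_{|v|=L}\Big|\int M_vg\Big|\le\Lambda\|g\|.$$

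**Proof.** Let $a_j=\sum_{|v|=j}\|M_vg\|$ and $b_j=\sum_{|v|=j}|\int M_vg|$. By Eqn. 7, $b_j$ is nondecreasing and at most $\|g\|$. Splitting a function $h$ into its mean and the remainder shows that $\|K_eh\|\le\rho\|h\|+\beta|\int h|$. With Eqn. 8, this yields $a_{j+1}\le\theta a_j+\beta b_{j+1}$. Iterating proves the first inequality. The second follows from $b_L\le\|g\|$ and $\Lambda\ge1$. □

For real $f,g\in L^2$, let
$$A(f,g)=\big(\|f\|^2\|g\|^2-\langle f,g\rangle^2\big)^{1/2}$$
be the area they span. Applying a $2\times2$ matrix to the pair multiplies $A$ by the absolute value of its determinant. Define
$$F_k(f,g)=\sum_{|v|=k}A(M_vf,M_vg)^{1/2},$$
and let $r_k$ be the supremum of $F_k(f,g)$ over all runs and orthonormal pairs (0 if there is no such pair). By the scaling property,
$$F_k(f,g)\le r_k\,A(f,g)^{1/2}\quad\text{for all }f,g. \tag{9}$$
Applying this to the continuation after each path of length $n\le k$ gives
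$$F_k(f,g)\le r_{k-n}F_n(f,g). \tag{10}$$

**Lemma 2.** *We have $r_k\le\Lambda\,2^{-\lfloor k/k_0\rfloor}$. If $\beta=1$, then also $r_k\le(\theta^2+\theta^4)^{k/4}$.*

**Proof.** Since $A(f,g)\le\|f\|\|g\|$, Cauchy–Schwarz and Lem. 1 give $r_k\le\Lambda$. We claim that for each run and each orthonormal pair there is an $n\in\{1,\dots,k_0\}$ with $F_n(f,g)\le1/2$. By Eqn. 10, the claim gives
$$r_k\le\tfrac12\max_{1\le n\le k_0}r_{k-n}\qquad(k\ge k_0),$$
and the first bound follows by induction.

To prove the claim, let $J=\lceil256\Lambda^4\rceil$ and $L=\lceil\ln(32\Lambda^2)/(1-\theta)\rceil$. Then $k_0=JL$ and
$$2\theta^L+J^{-1/2}\le\frac1{8\Lambda^2}. \tag{11}$$
Put $\phi=f+ig$ and $p=|\phi|$, so that $\int p\le\|p\|=\sqrt2$. Positivity of $M_v$ gives $|M_v\phi|\le M_vp$. Define
$$m_v=\int M_vp,\qquad z_v=\frac1{m_v}\int M_v\phi,$$
with $z_v=0$ if $m_v=0$. By Eqn. 7, the numbers $m_v/\int p$ define a law on paths, under which $z_v$ is a martingale with $|z_v|\le1$. Its increments over $J$ consecutive blocks of length $L$ are orthogonal, so their second moments sum to at most 1. Hence some $j\in\{0,\dots,J-1\}$ satisfies
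$$\sum_{|v|=jL,\ |w|=L}m_{vw}\,|z_{vw}-z_v|\le\sqrt{2/J}. \tag{12}$$

For $|v|=jL$, let $\delta_v=M_v\phi-z_vM_vp$. Then
$$\|\delta_v\|\le2\|M_vp\|,\qquad\int M^v_w\delta_v=m_{vw}(z_{vw}-z_v).$$
Apply Lem. 1 to each $\delta_v$ in the continuation run, and sum over $v$. Using $\sum_v\|M_vp\|\le\sqrt2\Lambda$ and Eqn. 12, we obtain
$$\sum_{v,w}\|M^v_w\delta_v\|\le\sqrt2\,\Lambda\,\big(2\theta^L+J^{-1/2}\big). \tag{13}$$

Now $M_{vw}\phi=z_vM_{vw}p+M^v_w\delta_v$. Multiply this identity by a unit complex number that makes $z_v$ real. The area spanned by the real and imaginary parts does not change. Afterwards, the real part has norm at most $\|M_{vw}\phi\|\le\|M_{vw}p\|$, and the imaginary part has norm at most $\|M^v_w\delta_v\|$. Therefore
$$A(M_{vw}f,M_{vw}g)\le\|M_{vw}p\|\,\|M^v_w\delta_v\|.$$
By Cauchy–Schwarz, Lem. 1 and Eqns. 11 and 13,
$$F_{(j+1)L}(f,g)^2\le2\Lambda^2\big(2\theta^L+J^{-1/2}\big)\le\tfrac14.$$
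This proves the claim.

Suppose now that $\beta=1$. Eqn. 10 gives $r_k\le r_1^k$, so it suffices to bound $r_1$. For orthonormal $f,g$, let $\mathbf f=(f,g)^\top$ and
$$G_e=\int D_e\,\mathbf f\mathbf f^\top,\qquad c_e=\int D_e\mathbf f,\qquad\mu_e=\int D_e,\qquad\tau_e=\rho^2\|D_e\|_\infty.$$
Since $K_e1=1$, we have $\|K_eh\|^2\le\rho^2\|h\|^2+(\int h)^2$ for real $h$. So the Gram matrix of $(K_eD_ef,K_eD_eg)$ is at most $\tau_eG_e+c_ec_e^\top$ in the semidefinite order. Cauchy–Schwarz gives $c_ec_e^\top\preceq\mu_eG_e$, and hence
$$\det(\tau_eG_e+c_ec_e^\top)\le\tau_e(\tau_e+\mu_e)\det G_e\le\tau_e(\tau_e+\mu_e)\big(\tfrac12\operatorname{tr}G_e\big)^2.$$
For invertible $G_e$, the first step uses the matrix determinant lemma and $c_e^\top G_e^{-1}c_e\le\mu_e$. For singular $G_e$, both of its sides vanish. Finally,
$$\sum_e\pi_e\tau_e\le\theta^2,\qquad\sum_e\pi_e\mu_e=1,\qquad\sum_e\pi_e\tfrac12\operatorname{tr}G_e=1,$$
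so Hölder's inequality yields
$$F_1(f,g)\le\sum_e\pi_e\,\tau_e^{1/4}(\tau_e+\mu_e)^{1/4}\big(\tfrac12\operatorname{tr}G_e\big)^{1/2}\le\big(\theta^2(\theta^2+1)\big)^{1/4}.\qquad\square$$

**Lemma 3.** *Fix a run and a density $p\in L^2$. Put $a_w=\int M_wp$ and $n_w=\int M_w1$. Then $a_w>0$ implies $n_w>0$, and*
$$\sum_{|w|=k,\ a_w>0}a_w\,\mathrm{TV}\Big(\frac{M_wp}{a_w},\frac{M_w1}{n_w}\Big)\le r_k^{2/3}\,\|p\|^{2/3}\,\|p-1\|^{1/3}.$$

**Proof.** By Eqn. 7, $a_w^2\le n_w\int p^2\ell_w$. This gives the first assertion, and also $\sum_wa_w^2/n_w\le\|p\|^2$.

For densities $q,q'\in L^2$,
$$q(u)-q'(u)=\int\big(q(u)q'(u')-q'(u)q(u')\big)\,\mu(du').$$
The integrand has norm $\sqrt2A(q,q')$ in $L^2(\mu\otimes\mu)$. Hence $\|q-q'\|\le\sqrt2A(q,q')$, and
$$\mathrm{TV}(q,q')\le\min\{1,A(q,q')\}\le A(q,q')^{1/3}.$$
The term of $w$ in the lemma is therefore at most
$$\big(a_w^2/n_w\big)^{1/3}\big(A(M_wp,M_w1)^{1/2}\big)^{2/3}.$$
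Hölder's inequality, Eqn. 9 and $A(p,1)=\|p-1\|$ finish the proof. □

**Proof.** (Proof of Thm. 2) Fix a run and $t\ge k+2$; for smaller $t$ the window is the whole history. Let $v$ be the first $t-1-k$ records and $w$ the next $k$. Put $p_v=M_v1/\int M_v1$. The posterior $q$ of $U_t$ given $vw$ is $M^v_wp_v$, normalized. The posterior $q'$ in a system started at the beginning of $w$ is $M^v_w1$, normalized.

Draw $U_t$ from either $q$ or $q'$, and generate $(X'_t,X_t,R_t)$ using the policy's rule after $vw$. The two resulting laws are within $\mathrm{TV}(q,q')$ of each other. Their conditional laws of $R_t$ given $(X'_t,X_t)$ are $Q(\cdot\mid\mathcal H_t,X_t)$ and $Q(\cdot\mid W_t,X_t)$. For any two laws $P,P'$ of a finite pair $(a,b)$, the triangle inequality gives
$$\sum_aP(a)\,\mathrm{TV}\big(P(\cdot\mid a),P'(\cdot\mid a)\big)\le2\,\mathrm{TV}(P,P').$$
So the expectation in Def. 3 is at most $2\,\mathbb E\,\mathrm{TV}(q,q')$.

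Apply Lem. 3 to $p_v$ in the continuation after $v$. The path $v$ has probability $\int M_v1$, so Hölder's inequality over $v$ gives
$$2\,\mathbb E\,\mathrm{TV}(q,q')\le2r_k^{2/3}\Big(\sum_v\|M_v1\|\Big)^{2/3}\Big(\sum_v\Big\|M_v1-\int M_v1\Big\|\Big)^{1/3}.$$
Both sums are at most $\Lambda$ by Lem. 1. Lem. 2 then gives $\Delta_k\le(2\Lambda)^{5/3}2^{-2k/(3k_0)}$, which implies Eqn. 5.

If $\beta=1$ and $v=v'e$, then $\|M_v1-\int M_v1\|\le\rho\,\pi_e\|D_eM_{v'}1\|$. By Eqn. 8 and Lem. 1, the second sum is then at most $\theta\Lambda$. Hence $\Delta_k\le2\Lambda\theta^{1/3}(\theta^2+\theta^4)^{k/6}$, which implies Eqn. 6. □

**Corollary 1.** *(a) In an MDPUC, $Q(\cdot\mid h,x)=Q(\cdot\mid(s,x'),x)$ for every possible history $h$ ending in $(s,x')$.*

*(b) Let $N\ge2$ be a Hadamard order and $0<\theta\le3/4$. Over models with parameters $(\theta/\sqrt N,1,N)$,*
$$\tfrac14\,\theta^{k+1}\le\sup\Delta_k\le8\,\theta^{(k+1)/15}.$$

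**Proof.** An MDPUC has $\rho=0$ and $\beta=1$, so Eqn. 6 gives $\Delta_0=0$. For (b), combine Thm. 1 with Eqn. 6, using $\Lambda\le4$ and $\theta^2+\theta^4\le\theta^{2/5}$ for $\theta\le3/4$. □

Part (a) contains [21, Thm. 2]. The left sides of that theorem's identities are marginals of $Q(\cdot\mid h,x)$. Its right sides are averages of these marginals over histories ending in $(s,x')$ in which every suggestion was followed. Part (b) determines the worst-case decay exponent in its range up to an absolute factor.

We now turn to planning. The next window is determined by $(W_t,X_t,R_t)$. So any kernel $\hat Q$ from window–action pairs to outcomes defines a finite MDP on windows. We also allow $\hat Q$ to put mass on an artificial outcome $\dagger$ that ends the process with reward 0. The following simulation argument is standard; compare [17, 10, 6].

**Lemma 4.** *Let $\hat\Delta=\sup_{S_1,\pi,t}\mathbb E\,\mathrm{TV}\big(Q(\cdot\mid\mathcal H_t,X_t),\hat Q(\cdot\mid W_t,X_t)\big)$. Let $\hat\pi$ be greedy for the optimal value function $\hat V$ of the MDP defined by $\hat Q$. Then $V^*-V^{\hat\pi}\le2\hat\Delta/(1-\gamma)^2$ at every starting state.*

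**Proof.** For every policy,
$$V^\pi-\mathbb E\hat V(W_1)=\sum_{t\ge1}\gamma^{t-1}\,\mathbb E\big[Y_t+\gamma\hat V(W_{t+1})-\hat V(W_t)\big].$$
The quantity $Y_t+\gamma\hat V(W_{t+1})$ lies in $[0,1/(1-\gamma)]$. Replacing the conditional law of $R_t$ by $\hat Q$ thus changes each expectation by at most $\hat\Delta/(1-\gamma)$. After the replacement, Bellman's equation makes each expectation nonpositive, and zero for $\hat\pi$. The claim follows because $\mathbb E\hat V(W_1)$ does not depend on the policy. □

**Corollary 2.** *Let $\theta<1$ and $0<\varepsilon\le1$. Solving the window MDP with kernel $Q$ gives an $\varepsilon$-optimal HA policy whenever*
$$k\ge3k_0\ln\frac{8\Lambda^2}{\varepsilon(1-\gamma)^2}.$$

**Proof.** Apply Lem. 4 with $\hat\Delta=\Delta_k$, and use Eqn. 5. □

## 5. LEARNING ON THE TWO SIDES OF THE THRESHOLD

Suppose that the model is unknown. In a *trial*, the learner picks a starting state and $U_1$ is drawn afresh from $\mu$, as when a new patient is enrolled. The learner then acts and observes states, suggestions and rewards.

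Below the threshold, a $(k+1)$-round version of the randomization procedure of [2, 21] suffices.

1. From each state, run $n$ trials of $k+1$ rounds with uniformly random actions, and record the suggestion that follows the last round as well.
2. For each window $w$ with at most $k$ records and each action $x$, let $\hat Q(\cdot\mid w,x)$ be the empirical law of the outcome among the trials that begin with $(w,x)$. If there are none, use $\dagger$.
3. Return the policy $\hat\pi$ of Lem. 4.

Unvisited windows have value 0, so the MDP in step 3 has size polynomial in the amount of data.

**Theorem 3.** *Let $\theta<1$, $b=|Y||S||X|$ and $\kappa=(k+1)|S||X|^2(d|X|)^k$. Then*
$$\mathbb E\max_s\big(V^*(s)-V^{\hat\pi}(s)\big)\le\frac2{(1-\gamma)^2}\Big(\Delta_k+\Lambda\sqrt{\kappa\, b\,|X|^{k+1}/n}\Big).$$
*For fixed $\theta<1$, $\beta$, $d$ and $|X|$, expected loss $\varepsilon$ is therefore achieved with a number of trials polynomial in $|S|$, $|Y|$, $1/\varepsilon$ and $1/(1-\gamma)$, whatever the latent space.*

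**Proof.** Let $\nu(w,x)$ be the probability that a trial from the first state of $w$ begins with $(w,x)$. At most $d|X|$ records are possible from each state, so at most $\kappa$ pairs have $\nu>0$. Put
$$\zeta(w,x)=\mathrm{TV}\big(\hat Q(\cdot\mid w,x),Q(\cdot\mid w,x)\big).$$
Suppose that $c$ trials begin with $(w,x)$. Their outcomes are independent draws from $Q(\cdot\mid w,x)$, which has at most $b$ atoms. Hence $\mathbb E[\zeta^2\mid c]\le b/(4c)$ for $c\ge1$, and $\mathbb E[\zeta^2\mid c]\le b/(c+1)$ for all $c$. As $c$ is binomial, $\mathbb E[1/(c+1)]\le1/(n\nu)$. Thus
$$\mathbb E\sum_{w,x}\nu(w,x)\zeta(w,x)^2\le\kappa b/n. \tag{14}$$

Now fix the data, a run and a time $t$. Let $v$ be the path preceding the window, possibly empty. Let $\ell_{w,x}(u)$ be the probability that $(W_t,X_t)=(w,x)$, given $v$ and given that the confounder equals $u$ at the start of the window. These functions sum to 1, and $\int\ell_{w,x}\le|X|^{k+1}\nu(w,x)$. By Cauchy–Schwarz and Jensen's inequality,
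$$\mathbb E[\zeta(W_t,X_t)\mid v]=\int p_v\sum_{w,x}\ell_{w,x}\,\zeta(w,x)\le\|p_v\|\Big(|X|^{k+1}\sum_{w,x}\nu\,\zeta^2\Big)^{1/2}.$$
The average of $\|p_v\|$ over $v$ is at most $\Lambda$ by Lem. 1. Since the run and the time were arbitrary,
$$\hat\Delta\le\Delta_k+\Lambda\Big(|X|^{k+1}\sum_{w,x}\nu\,\zeta^2\Big)^{1/2}.$$
Lem. 4 and Eqn. 14 give the stated bound. For the last assertion, take the least $k$ allowed by Cor. 2 at accuracy $\varepsilon/2$. □

Thm. 1 shows that windows fail at the threshold. The next result shows that no other method restores the polynomial bound.

**Theorem 4.** *Let $N\ge4$ be a Hadamard order, $m\ge2$ an integer and $\gamma=1-1/m$. There is a family of models with parameters $(1/\sqrt N,1,N)$, $d=N$, $|X|=|Y|=2$ and $|S|\le Nm+2$, and a state $\circ$, with the following property. If a learner uses at most $n$ trials and has expected loss below $1/32$ at $\circ$ in every model of the family, then*
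$$n+1>\tfrac14\,(7/6)^{m-2}.$$

**Proof.** Use the confounder of Eqn. 3 with $\theta=1$. The models are indexed by $\sigma=(\sigma_2,\dots,\sigma_{m-1})\in\{\pm1\}^{m-2}$. A state consists of a layer number and a label, and the layer advances by one in each round. We index variables by layer.

- Layer 1 contains only $\circ$. The suggestion is $Z_1$ and the next label is $B_1$.
- In layer $t\in\{2,\dots,m-1\}$, the suggestion is $I_t$. The next label is $B_t$ if $X_t=\sigma_t$, and an independent uniform element of $\{1,\dots,N/2\}$ otherwise.
- In layer $m$, the suggestion is $I_m$ and the next label is the whole symbol $O_m$.
- In layer $m+1$, with label $o$, the suggestion is constant. The reward is 1 if $X_{m+1}=Z_{m+1}H(o,O_{m+1})$. The system then enters an absorbing state with a constant suggestion.

All other rewards are 0. The bounds on $|S|$ and $d$ are immediate, and the parameters follow as in Thm. 1.

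From $\circ$, the agent is rewarded exactly when its last action equals $Z_m$. An agent that plays $\sigma$ sees $Z_1,B_1,O_2,\dots,O_m$. By the calculation in Eqn. 4, the guess $Z_1\prod_{i<m}H(\tilde O_i,\tilde O_{i+1})$ is right with probability $3/4$. Hence $V^*(\circ)\ge\frac34\gamma^m$.

The law of the suggestions and labels depends neither on $\sigma$ nor on the actions. Define a *null system* with this same law, in which the final reward is an independent fair coin. In a trial started after layer 1, the initial sign is uniform and never revealed, so the trial has exactly its null law. For a trial from $\circ$ under a fixed policy, the distance from the null law is
$$\tfrac12\,\mathbb E\big|\mathbb E[Z_m\mid E_1,\dots,E_{m-1},O_m]\big|. \tag{15}$$

We bound this on average over a uniform $\sigma$. For a path $v$ of length $t-1$, define $y_v\in\mathbb R^N$ by
$$y_v(o)=\mathbb E\big[Z_t\,\mathbf 1\{O_t=o,\ E_1\cdots E_{t-1}=v\}\big].$$
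Let $a_t=\sum_v|y_v|_2$, where $|\cdot|_2$ is the Euclidean norm. Since $|y_v(o)|\le P(v)/N$, we have $a_2\le N^{-1/2}$. For $2\le t<m$, the function $D_e$ depends only on the symbol, and
$$y_{ve}=\frac{\pi_e}{N}H^\top(D_ey_v),\qquad|y_{ve}|_2=\frac{\pi_e}{\sqrt N}\,|D_ey_v|_2.$$

Let $y_v^{x'}$ be the restriction of $y_v$ to symbols with first coordinate $x'$. Fix $x'$ and $x$, and sum $|D_ey_v|_2$ over next labels. The result is at most $\sqrt{N/2}\,|y^{x'}_v|_2$ if $x=\sigma_t$, and it equals $|y^{x'}_v|_2$ otherwise. Neither $y_v$ nor $\pi_e$ depends on $\sigma_t$, and $\sum_{x'}|y^{x'}_v|_2\le\sqrt2\,|y_v|_2$. Averaging over $\sigma_t$ therefore gives
$$\mathbb E_\sigma a_{t+1}\le\frac{1+\sqrt{2/N}}2\,\mathbb E_\sigma a_t\le\frac67\,\mathbb E_\sigma a_t.$$
The quantity in Eqn. 15 equals $\frac12\sum_{|v|=m-1}\sum_o|y_v(o)|\le\frac12\sqrt N\,a_m$. Its average over $\sigma$ is thus at most $\frac12(6/7)^{m-2}$.

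Pad the learner to exactly $n$ trials, and run its output policy from $\circ$ as trial $n+1$. Couple the real and null transcripts one trial at a time, with the same internal randomness. Their distance is at most the sum of the one-trial distances, each averaged over the preceding null transcript. Null transcripts are independent of $\sigma$, so the distance averaged over $\sigma$ is at most $\frac12(n+1)(6/7)^{m-2}$.

If $n+1\le\frac14(7/6)^{m-2}$, the output policy therefore earns the reward with average probability at most $\frac12+\frac18$. For some $\sigma$, its expected loss is then at least $\gamma^m/8\ge1/32$. □

## 6. APPLICATIONS

**Persistent mood.** In the medical example of [21], treatment is binary and the next state is drawn from a table $P(s'\mid s,x)$. Hence $D_e(u)=P(x'\mid s,u)P(s'\mid s,x)$, and Eqn. 2 holds with $N=2$ for any number of states. Replace the independent confounders by a stationary vector of hidden factors
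$$U_{t+1}=aU_t+\sqrt{1-a^2}\,G_t,$$
where the $G_t$ are independent standard Gaussian vectors and $\mu$ is standard Gaussian. The Hermite polynomials of degree $j$ are eigenfunctions with eigenvalue $a^j$, so $\rho=|a|$ and $\beta=1$.

Thm. 2 then applies for all $|a|<1/\sqrt2$, in every dimension, for every rule the physician may follow and every reward function. For $a=1/2$, it gives $\Delta_k\le7\,(3/4)^{(k+1)/6}$. The Dobrushin coefficient of this chain is 0 whenever $a\ne0$, so the condition of [13] does not apply.

**Mood that responds to treatment.** Suppose in addition that treatment $x$ resets the factors, with probability $\alpha_x\in[0,1]$, to a draw from a density $g_x\in L^2(\mu)$. A reset annihilates functions of mean zero, so we may still take $\rho=|a|$, now with $\beta=\max_x\|g_x\|$. Eqn. 5, Cor. 2 and Thm. 3 hold in the same range of $a$.

## 7. CONCLUSION

We extended the counterfactual Markov property of HA agents from independent confounders to persistent ones. When $\rho^2N<1$, a short window is nearly a Markov state, and MDP planning and randomized trials give near-optimal policies regardless of the latent space. When $\rho^2N=1$, both the window approximation and polynomial learning can fail.

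The threshold is a worst-case statement, and particular models beyond it may still forget. It is exact for Hadamard orders and asymptotically exact for other $N$. We have not determined the optimal decay rate as $\rho^2N$ approaches 1, and our learning guarantee uses the freedom to choose the starting state of each trial.
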